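\documentclass{amsart}
\usepackage{amssymb,amsmath}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\bx}{\bar x}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Null--control and Lipschitz domains]{Null--control fails in some three--dimensional Lipschitz domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a bounded Lipschitz domain in $\R^3$ where the Dirichlet heat equation is not null--controllable at any time, by interior or by boundary controls, when the control region lies at a positive distance from one fixed boundary circle. The Lebeau--Robbiano spectral inequality fails there as well. Cartesian products give examples in all dimensions $n\ge 3$.
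\end{abstract}
\maketitle

\section{Introduction}\label{S:1}

An evolution is null-controllable if every initial state can be brought to rest at a prescribed time by acting on a given part of the domain or of its boundary. For the heat equation in a moderately regular domain, neither the size nor the position of that part matters. We show that this principle does not extend to Lipschitz domains.

Let $\Omega\subset\R^n$ be a bounded Lipschitz domain, $T>0$, and let $\omega\subset\Omega$ and $\gamma\subset\partial\Omega$ be measurable. Consider
\begin{equation}\label{E:heat}
\begin{cases}
\partial_tu-\triangle u=f\chi_\omega, &\text{in }\Omega\times(0,T),\\
u=h\chi_\gamma, &\text{on }\partial\Omega\times(0,T),\\
u(0)=u_0, &\text{in }\Omega.
\end{cases}
\end{equation}
The equation is null-controllable from $\omega$ if, with $h=0$, each $u_0\in L^2(\Omega)$ admits a square integrable $f$ for which $u(T)=0$. It is null-controllable from $\gamma$ if the same can be done with $f=0$ and a square integrable $h$, solutions being defined by transposition.

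For smooth $\Omega$ and open control regions, both properties are due to Lebeau and Robbiano \cite{LR} and to Fursikov and Imanuvilov \cite{FI}. The first method leads to the spectral inequality \cite{LZ}
\begin{equation}\label{E:spectral}
\sum_{\omega_j\le\mu}a_j^2\le e^{N\mu}\int_\omega\Big|\sum_{\omega_j\le\mu}a_je_j\Big|^2dx,
\end{equation}
where $e_j$ and $\omega_j^2$ are the normalized Dirichlet eigenfunctions and their eigenvalues. Apraiz and Escauriaza \cite{AE} replaced open sets by sets of positive measure. They also pointed out that $\partial\Omega$ need only be $C^1$, or satisfy a one-sided condition which holds for convex domains. Together with Wang and Zhang, they later proved \eqref{E:spectral} for balls $\omega$, and interior null-controllability from measurable sets, in all locally star-shaped Lipschitz domains \cite{AEWZ}. More recent papers, such as \cite{BM,WZ}, allow thinner sets or rougher coefficients in $W^{2,\infty}$ or $C^2$ domains. The case of a general Lipschitz domain is recorded as open in \cite{GLMO}, even for open $\omega$. The answer is negative already in three dimensions.

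\begin{theorem}\label{T:1}
Let $n\ge3$ and $s\ge1$. There are a bounded Lipschitz domain $\Omega\subset\R^n$ and a set $\Gamma\subset\partial\Omega$, which is the product of a circle and $[0,1]^{n-3}$, with the following property. If $\omega\subset\Omega$ is measurable and $d(\omega,\Gamma)>0$, then the heat equation is not null-controllable from $\omega$ at any time $T>0$. Moreover, there is no $N$ for which \eqref{E:spectral} holds for all $\mu$, even with $e^{N\mu^s}$ in place of $e^{N\mu}$.
\end{theorem}

\begin{theorem}\label{T:2}
In the same domain, if $\gamma\subset\partial\Omega$ is measurable and $d(\gamma,\Gamma)>0$, then the heat equation is not null-controllable from $\gamma$ at any time $T>0$.
\end{theorem}

Thus, when $n=3$, it is not enough to act everywhere outside an arbitrarily thin tube around one curve. Our domains have a large Lipschitz constant, which depends on $s$. We make no claim about planar domains. Both theorems follow from the existence of very accurate approximate eigenfunctions which live near $\Gamma$.

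\begin{theorem}\label{T:3}
For each integer $p\ge3$ there are a bounded Lipschitz domain $\Omega\subset\R^3$, a circle $\Gamma\subset\partial\Omega$, numbers $\mu_i\to\infty$ and real functions $u_i\in H^1_0(\Omega)$ such that
\[
\|u_i\|_{L^2(\Omega)}=1,\qquad \|\triangle u_i+\mu_i^2u_i\|_{L^2(\Omega)}\le e^{-\mu_i^p},
\]
and every neighborhood of $\Gamma$ contains the support of $u_i$ for large $i$.
\end{theorem}

We outline the construction. If a domain lies above a graph in a fixed direction, a linear Carleman weight produces a boundary term of the favorable sign and rules out such concentration. In our domain the direction transversal to the boundary winds around $\Gamma$, and it is not a gradient. The function $u_i$ lives in a circular crevice whose cross section is a thin wedge. Near the edge it is a whispering gallery mode. Further out it is carried by waves attached to the two walls, and their rate of decay increases as fast as we need.

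Each wall has fine helical grooves. They are shaped so that a certain incident wave is sent back with no specular reflection, which makes the wave decay away from its wall. This effect is known in optics as perfect blazing \cite{HST}. The grooves must become finer as the decay rate increases, so the walls take turns: while one carries a blazed wave, the other is flattened and grooved again. The resulting approximate solution is corrected by a linear argument, with controls placed just outside the crevice. Finally, the boundary is moved slightly onto a nodal surface of the corrected solution.

The idea of accelerating the decay in stages goes back to the counterexamples of Pli\'s \cite{P} and Meshkov \cite{Me}, where coefficients absorb the errors. Here the operator is the Laplacian, and the boundary has to absorb them. The passage from Carleman inequalities to weighted solvability is classical \cite{H}.

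Section \ref{S:2} derives Theorems \ref{T:1} and \ref{T:2} from Theorem \ref{T:3}, which is proved in Section \ref{S:3}.

\section{Proof of Theorems \ref{T:1} and \ref{T:2}}\label{S:2}

Apply Theorem \ref{T:3} with $p>\max\{s,2\}$. If $n>3$, multiply the domain by $(0,1)^{n-3}$ and $u_i$ by the first normalized Dirichlet eigenfunction of that cube. Set $\lambda_i=\mu_i^2+(n-3)\pi^2$ and $F_i=(\triangle+\lambda_i)u_i$. The function
\[
z_i(t)=e^{t\triangle}u_i-e^{-\lambda_it}u_i
\]
solves $(\partial_t-\triangle)z_i=e^{-\lambda_it}F_i$ with zero initial and lateral data. By the energy inequalities,
\[
\sup_{0\le t\le T}\|z_i(t)\|_{L^2(\Omega)}+\|\triangle z_i\|_{L^2(\Omega\times(0,T))}\le N_Te^{-\mu_i^p}.
\]
In a bounded Lipschitz domain, $\|\partial_\nu z\|_{L^2(\partial\Omega)}\le N\|\triangle z\|_{L^2(\Omega)}$ for $z\in H^1_0(\Omega)$ \cite[Chapter 5]{Ne}. For large $i$, $u_i$ vanishes near $\omega$ and $\gamma$. Hence
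\[
\|e^{t\triangle}u_i\|_{L^2(\omega\times(0,T))}+\|\partial_\nu e^{t\triangle}u_i\|_{L^2(\gamma\times(0,T))}\le N_Te^{-\mu_i^p},
\]
while $\|e^{T\triangle}u_i\|_{L^2(\Omega)}\ge\frac12e^{-\lambda_iT}$. By duality and the uniform boundedness principle, null-controllability from $\omega$ or from $\gamma$ would bound the last norm by a fixed multiple of the corresponding observation. This is impossible because $p>2$.

Next, let $v_i$ be the projection of $u_i$ on the eigenfunctions with $\omega_j^2\le\lambda_i+1$. Then $\|u_i-v_i\|_{L^2(\Omega)}\le e^{-\mu_i^p}$. Therefore $\|v_i\|_{L^2(\Omega)}\to1$ and $\|v_i\|_{L^2(\omega)}\le e^{-\mu_i^p}$ for large $i$. Since $p>s$, the last assertion of Theorem \ref{T:1} follows.\qed

\section{Proof of Theorem \ref{T:3}}\label{S:3}

\subsection{A periodic wall}

In the $(t,s)$-plane, let $\cL_0=\partial_t^2+\partial_s^2+\frac9{16}$ and $\beta=\frac{\sqrt5}4$. Let $\cL$ range over a small closed ball $\mathcal N$ centered at $\cL_0$, in the space of second order operators with real constant coefficients. Denote by $\lambda_0$ and $\lambda_1$ the numbers close to $\frac{3i}4$ and $i\beta$ for which $\cL$ annihilates $e^{\lambda_0s}$ and $e^{it/2+\lambda_1s}$. The words periodic and antiperiodic refer to the shift $t\mapsto t+2\pi$.

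\begin{lemma}\label{L:1}
If $\mathcal N$ is small, then for $\cL\in\mathcal N$ and $0\le\sigma\le1$ there are a real trigonometric polynomial $h=h_\cL$ of fixed degree and real solutions of $\cL\psi=0$ as follows. The solution $\psi_0(\cL,\sigma)$ is periodic, defined on $\{s\ge\sigma h(t)\}$, and zero on its boundary. The solution $\psi_1(\cL)$ is antiperiodic, defined on $\{s\ge h(t)\}$, and zero on its boundary. For some $d_0,d_1\in\C\setminus\{0\}$,
\begin{equation}\label{E:asym}
\psi_0=\im\big(d_0e^{\lambda_0s}\big)+O(e^{-s/2}),\qquad
\psi_1=\im\big(d_1e^{it/2+\lambda_1s}\big)+O(e^{-s/2}).
\end{equation}
All these objects are analytic in $(\cL,\sigma)$, and \eqref{E:asym} can be differentiated in all variables and parameters. The solutions continue analytically a fixed distance below the boundary. When $\sigma=0$, $\psi_0=\im e^{\lambda_0s}$.
\end{lemma}

\begin{proof}
Let first $h$ be any real trigonometric polynomial. A periodic or antiperiodic solution of $\cL_0\psi=0$ above its graph, with zero boundary values and exponential decay, is zero. Indeed, multiplication by $\partial_s\psi$ gives $\int(\partial_\nu\psi)^2\nu_s=0$ over one period of the graph, so the Cauchy data vanish.

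The Dirichlet problem for $\cL_0$, from $e^{s/4}H^2$ to $e^{s/4}L^2$, is Fredholm. By self-adjointness, its index is half the number of purely imaginary exponents, counted with multiplicity \cite[Chapters 3--5]{NP}. The corresponding modes are $e^{\pm3is/4}$ in the periodic class and $e^{\pm it/2\pm i\beta s}$ in the antiperiodic class. All other exponents have absolute value at least $\sqrt7/4>0.6$. We have just seen that the cokernel is trivial. So the kernels have dimensions one and two, and their nonzero elements have nonzero oscillating parts at infinity.

After the change of variables $s\mapsto s-h(t)$, the operator is analytic in $(h,\cL)$. Thus these facts persist for $\cL$ near $\cL_0$, locally uniformly in $h$, and the kernels are analytic in the parameters. Fourier expansion in $t$ gives the remainder bounds. Analytic regularity up to the boundary \cite{MN}, applied also for nearby complex parameters, gives the continuation. Once $h_\cL$ is chosen this yields $\psi_0$, which we normalize by $|d_0|=1$, with $d_0=1$ at $\sigma=0$.

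To choose $h$, suppose that it is even and $\cL=\cL_0$. By Green's formula, two antiperiodic solutions of the same parity have proportional oscillating parts. The antiperiodic kernel therefore has a basis
\[
\psi_e\sim\cos\tfrac t2\,\sin(\beta s+\vartheta_e),\qquad
\psi_o\sim\sin\tfrac t2\,\sin(\beta s+\vartheta_o).
\]
Under an even variation $\dot h$, the derivative $\dot\psi$ of either solution equals $-\dot h\,\partial_s\psi$ on the graph. Green's formula for $\psi$ and $\dot\psi$ gives
\begin{equation}\label{E:Had}
\pi\beta\,\dot\vartheta=-\int_{-\pi}^{\pi}(1+h'^2)\,\big(\partial_s\psi(t,h(t))\big)^2\,\dot h\,dt.
\end{equation}
Take $h=-L(1+\cos t)$, $L\ge0$. Both phases start from $0$ and increase strictly with $L$.

We claim that $\vartheta_o<\pi$ for all $L$. If $\vartheta_o=\pi$, subtract from $\psi_o$ its oscillating part in $\{s>0\}$. This leaves a nonzero $H^1$ function $\tilde\psi$ with $\int|\nabla\tilde\psi|^2=\frac9{16}\int\tilde\psi^2$. But $\int|\partial_t\tilde\psi|^2\ge\int\tilde\psi^2$. For $s>0$ this holds because only frequencies at least $\frac32$ occur. For $s<0$ it holds because $\tilde\psi$ vanishes at $t=0$ and on the graph, that is, at the ends of intervals of length at most $\pi$. The claim follows.

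The function $\psi_e$ vanishes on $t=\pm\pi$. Consider the Dirichlet integral on the even functions in $H^1_0(\{|t|<\pi,\ s>h(t)\})$ which are orthogonal to $\cos\frac t2$ at every level $s\ge0$. Its essential spectrum starts at $\frac94$. Its min-max values are continuous in $L>0$, as a dilation in $s$ shows. For small $L$ they exceed $\frac9{16}$, by Poincar\'e's inequality. Each of them is smaller than $\frac9{16}$ for large $L$, since the groove then contains long rectangles of width close to $2\pi$. Thus each of them equals $\frac9{16}$ for some $L$.

The corresponding eigenfunction solves $\cL_0\psi=0$ up to a multiple of $\cos\frac t2$ concentrated on $s=0$. Adding a multiple of $\cos\frac t2\sin\beta s$ in $\{s>0\}$ turns it into a solution with $\vartheta_e\in\pi\mathbb Z$. The even kernel is a line, so different min-max values cross $\frac9{16}$ at different $L$. Consequently $\vartheta_e\to\infty$, and there is an $h_*$ in our family with $\vartheta_e-\vartheta_o=\frac\pi2$.

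On the graph of $h_*$, the functions $\partial_s\psi_e$ and $\partial_s\psi_o$ are analytic, nonzero and of opposite parity. Their squares are thus different. By \eqref{E:Had}, $\vartheta_e-\vartheta_o$ has nonzero derivative along $h=h_*+c\cos jt$ for some $j$.

For $(c,\cL)$ near $(0,\cL_0)$, write the oscillating part of a real antiperiodic solution as $\im(d_1e^{it/2+\lambda_1s}+d'e^{-it/2+\lambda's})$, with $\lambda'$ near $i\beta$. The real linear map $\psi\mapsto d'$ acts between planes. When $\cL=\cL_0$, it sends $\psi_e$ to $\frac12e^{i\vartheta_e}$ and $\psi_o$ to $\frac i2e^{i\vartheta_o}$, so its determinant is $\frac14\cos(\vartheta_e-\vartheta_o)$. The implicit function theorem gives an analytic $c(\cL)$ for which this map has rank one. That defines $h_\cL$, and we let $\psi_1$ span the kernel.
\end{proof}

\subsection{The wedge and its ground state}

We now build one crevice. Set $K=400(p+1)$. The remaining constants are chosen in this order: small $M,d>0$, depending on $\mathcal N$ and $K$; then $\e=M/20$; then large $A,B$; then small $\alpha>0$. Finally $\ell\to0$, with $1/\ell\in\N$, and
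\[
Q=\ell^{-100},\qquad\kappa=\ell^{-200}.
\]
Constants written $C$ or $c$ do not depend on $A,B,\alpha,\ell$. Those implicit in $\lesssim$ may depend on everything except $\ell$. A quantity is \emph{negligible} if it is $\lesssim\ell^N$ for every $N$. All statements are for small $\ell$.

Let $(r,\theta,x)$ be cylindrical coordinates and $y=1-r$. All functions and sets will be $2\pi/Q$-periodic in $\theta$, and $\|\cdot\|$ is the $L^2$ norm over one period. Fix a convex $Y\in C^6(\R)$, polynomial on $[1,2]$, with $Y=0$ on $(-\infty,1]$ and $Y'=1$ on $[2,\infty)$. Define
\begin{gather*}
Y_+(x)=\alpha\ell\,Y(x/\ell),\qquad Y_-(x)=3\alpha x,\qquad \bx=x+\ell,\\
n_+=y-Y_+,\qquad n_-=Y_--y,\qquad W=n_++n_-\in[2\alpha x,3\alpha x].
\end{gather*}
Let $\Sigma$ be the convex plane domain $\{0<x<5\ell,\ n_\pm>0\}$, with its vertex rounded off inside $\{x\le1/\kappa\}$ by the $\kappa^{-1}$-dilate of a fixed smooth convex arc. Let $w>0$, with $\max w=1$, be the first Dirichlet eigenfunction of $-\triangle_{x,y}+(\kappa^2-\frac14)r^{-2}$ in $\Sigma$. Call its eigenvalue $\mu^2$ and put $P=\triangle+\mu^2$. Then
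\begin{equation}\label{E:modes}
P\big(r^{-1/2}u(x,y)e^{ij\theta}\big)=r^{-1/2}e^{ij\theta}(\triangle_{x,y}+V_j)u,\qquad V_j=\mu^2-\frac{j^2-\frac14}{r^2}.
\end{equation}
In particular, $P$ annihilates $r^{-1/2}w\cos\kappa\theta$.

\begin{lemma}\label{L:2}
We have $|\mu^2-\kappa^2|\lesssim\kappa^{4/3}$. The maximum of $w$ is attained at a point where both $y$ and the distance to $\partial\Sigma$ are comparable to $\kappa^{-2/3}$. Moreover,
\begin{enumerate}
\item[(a)] $w\le\exp(-\alpha^{3/2}\kappa\ell^{3/2}/32)$ where $y\ge\alpha\ell/4$;
\item[(b)] $w\le\exp(-\alpha^{1/2}\kappa\ell^{3/2}/8)$ where $x\ge2.8\,\ell$;
\item[(c)] $\log(1/w)\lesssim\kappa^{2/3}+\kappa y$ where $x\le\ell$ and the distance to $\partial\Sigma$ is at least $1/\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $\mu^2\ge\kappa^2-\frac14$. For the upper bound, use a test function supported in the disc of radius $\kappa^{-2/3}$ tangent to $y=0$ at $x=\ell/2$. It follows that $\kappa^2y+V_\kappa\lesssim\kappa^{4/3}$. At a maximum point $V_\kappa\ge0$, so $y\lesssim\kappa^{-2/3}$. Near that point $|V_\kappa|\lesssim\kappa^{4/3}$, and the boundary H\"older estimate at scale $\kappa^{-2/3}$ keeps it at distance $\gtrsim\kappa^{-2/3}$ from $\partial\Sigma$.

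For (a), compare $w$ on $\{y>\alpha\ell/8\}$ with $\exp(-\frac14\kappa\sqrt{\alpha\ell}\,(y-\alpha\ell/8))$. For (b), note that $y\ge\alpha\ell/2$ when $x>5\ell/2$, and compare with $\exp(-\frac12\kappa\sqrt{\alpha\ell}\,(x-5\ell/2))$. For (c), apply Harnack's inequality along a chain which starts at the maximum point. It runs first parallel to the $x$-axis, through $\lesssim\kappa^{2/3}$ discs of radius comparable to $\kappa^{-2/3}$. It then reaches the given point through $\lesssim\kappa^{1/3}+\kappa y$ discs of radius comparable to $1/\kappa$.
\end{proof}

\subsection{The grooves and the approximate solution}

Set
\[
\varphi(x)=\kappa\ell^2(\bx/\ell)^K,\qquad a=\varphi',\qquad k=\sqrt{\mu^2+a^2},\qquad
\varphi_\pm=\varphi\pm\tfrac\e2\,g\,aW,
\]
where $g(x)\in[-1,1]$ is chosen below. For $0\le x\le1$ we have $\kappa\ell\le a\le k\lesssim a/\ell$ and $\varphi_\pm\ge\varphi/2$, and $k$ is at most a fixed power of $1/\ell$. We call the wall $\pm$ \emph{passive} at $x$ if $\pm g(x)=1$. This means that $\varphi_\pm=\varphi_\mp+\e aW$.

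Each wall has its own piecewise constant function $q(x)\in2Q\N$, with $k/q$ close to $\frac34$, and its own smooth functions $\sigma(x),c_0(x),c_1(x)\in[0,1]$. For the wall $\pm$, put
\[
t=q(\theta-Mx),\qquad s=qn_\pm,\qquad\varrho=\partial_xn_\pm,\qquad\tau=\varphi_\pm'/q,
\]
and define
\begin{gather*}
\cL_x=(-M\partial_t+\varrho\,\partial_s-\tau)^2+\partial_s^2+(1-Y_\pm)^{-2}\partial_t^2+\mu^2/q^2,\\
\eta_\pm=\frac\sigma q\,h_{\cL_x}(t),\qquad
U_\pm=e^{-\varphi_\pm}\big[c_0\psi_0(\cL_x,\sigma)+c_1\psi_1(\cL_x)\big](t,s).
\end{gather*}
The grooved wedge is $D=\{0<x<6\sqrt\ell,\ n_\pm>\eta_\pm\}$, with its edge rounded as in $\Sigma$.

To \emph{groove} a wall over an interval means to raise $\sigma$ from $0$ to $1$ while $(c_0,c_1)=(1,0)$, and afterwards to move $(c_0,c_1)$ along a segment to $(0,1)$. At $x=0$ we take $g=-1$ and, on both walls, $\sigma=c_0=c_1=0$, with $q$ an element of $2Q\N$ nearest to $4\kappa/3$. Then we proceed as follows, keeping each quantity constant when it is not mentioned.
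\begin{enumerate}
\item On $[\ell^3,2\ell^3]$, raise $c_0$ to $1$ on the wall $-$. Groove this wall over $[\ell/4,\ell/2]$.
\item On $[\ell/2,3\ell/4]$, move $g$ from $-1$ to $1$.
\item On $[3\ell/4,\ell]$, raise $c_0$ to $1$ on the wall $+$. Groove this wall over $[5\ell,6\ell]$.
\item On the first half of each interval $[6\ell(1+d)^i,6\ell(1+d)^{i+1}]$, $i\ge0$, move $g$ to the opposite end of $[-1,1]$. On the second half, work on the wall which is now passive: run the grooving backwards, replace $q$ by an element of $2Q\N$ nearest to $4k/3$, and groove again.
\end{enumerate}
Thus $c_1\ne0$ only where $\sigma=1$, and \emph{$c_0\ne0$ only where the wall is passive}. We place the jumps of $q$ inside intervals where $\sigma=c_1=0$. There $\eta_\pm=0$ and $U_\pm=e^{-\varphi_\pm}\im e^{q\lambda_0n_\pm}$. The number $q\lambda_0$ is a root of $(\varrho z-\varphi_\pm')^2+z^2+\mu^2$, so it does not depend on $q$. Hence the jumps affect neither $\eta_\pm$ nor $U_\pm$.

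We use rescaled copies of fixed transition functions. The derivatives of order $i$ of $g$, $\sigma$ and $c_1$ are then at most $C\bx^{-i}$, and those of $c_0$ at most $C\ell^{-3i}$. In particular $|\varphi_\pm'-a|\le C\alpha a$. For $x\lesssim\ell$ we have $k/\kappa\to1$. Further out, $k$ changes at most by the factor $(1+d)^{3K}$ between two jumps of $q$. Since the constant term of $\cL_x$ is $(\varphi_\pm'^2+\mu^2)/q^2$, it follows that $\cL_x\in\mathcal N$ if $M,d,\alpha$ are small.

Write $\lambda=u+iv$. The imaginary parts of the equations which define $\lambda_0$ and $\lambda_1$ are, respectively,
\[
(\varrho u-\tau)\varrho v+uv=0,\qquad(\varrho u-\tau)(\varrho v-\tfrac M2)+uv=0.
\]
Here $|\varrho|\le3\alpha$ is much smaller than $M$, and $v$ is close to $\frac34$ or to $\beta$. Therefore
\begin{equation}\label{E:rates}
q\,|\re\lambda_0|\le\tfrac14\e a,\qquad q\re\lambda_1\le-10\,\e a.
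\end{equation}
The second inequality says that the blazed wave decays away from its wall.

Split $U_\pm$ into three terms according to \eqref{E:asym}: the leading part of $\psi_0$, the leading part of $\psi_1$, and the remainders. Let $F^0_\pm$, $F^1_\pm$, $F^2_\pm$ be their images under $P$. The first contains only the angular mode $0$, and the second only the modes $\pm q/2$. Each of the three terms has the form $e^{-\varphi_\pm}\Psi(x,t,s)$ with $\cL_x\Psi=0$, and $q^2\cL_x\Psi$ is the main part of $e^{\varphi_\pm}P(e^{-\varphi_\pm}\Psi)$. What is left comes from derivatives of the slowly varying parameters, from $r^{-1}\partial_r$, and from $(r^{-2}-(1-Y_\pm)^{-2})\partial_\theta^2$. It is $\lesssim q\ell^{-3}(1+|s|)^2$ times the relevant exponential in \eqref{E:asym}. So, with $n=n_\pm$,
\begin{equation}\label{E:errors}
\begin{aligned}
|F^0_\pm|&\lesssim k\ell^{-5}(1+a|n|)^2\,e^{-\varphi_\pm+\e an/4},\\
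|F^1_\pm|&\lesssim k\ell^{-5}(1+a|n|)^2\,e^{-\varphi_\pm-10\e an},\\
|F^2_\pm|&\lesssim k\ell^{-5}(1+k|n|)^2\,e^{-\varphi_\pm-kn/2}.
\end{aligned}
\end{equation}
The three terms of $U_\pm$ are bounded by the same exponentials.

Fix $J$ with $k|\eta_\pm|\le J-2$, and call $S_\pm=\{|kn_\pm|\le3J\}$ the \emph{layers}. Let $\zeta_\pm=\zeta_0(kn_\pm)$, where $\zeta_0$ is a smooth cutoff equal to $0$ on $(-\infty,J]$ and to $1$ on $[2J,\infty)$. Put $\zeta=\zeta_+\zeta_-$. Let $\chi(x)$ fall from $1$ to $0$ on $[3\ell,4\ell]$, and let $\chi_1(x)$ rise from $0$ to $1$ on $[\ell/8,\ell/6]$. The approximate solution is
\[
U=U_c+\zeta_-U_++\zeta_+U_-,\qquad
U_c=\chi\,\big[1-\chi_1(1-\zeta_-)\big]\,r^{-1/2}w\cos\kappa\theta.
\]
It vanishes on the lateral boundary of $D$. We record two facts, valid also for derivatives of order at most two.
\begin{enumerate}
\item[(N1)] $e^{\varphi_\mp}U_\pm$ is negligible in $S_\mp$. Indeed, $U_\pm=0$ for $x\le\ell^3$. For larger $x$ we have $aW\gtrsim\kappa\ell^4$ and $|U_\pm|\lesssim e^{-\varphi_\mp-\e aW/2}$ in $S_\mp$. This follows from \eqref{E:rates}, because $|\varphi_+-\varphi_-|\le\e aW$ and $c_0$ vanishes unless the wall is passive.
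\item[(N2)] $e^{\varphi_\pm}U_c$ is negligible where $y\ge\alpha\ell/4$ or $x\ge2.8\,\ell$. This follows from Lemma \ref{L:2}, because $\varphi_\pm\lesssim\kappa\ell^2$ for $x\le4\ell$.
\end{enumerate}

Next we open windows in the walls. We claim that there is $\rho\in(0,1)$, independent of $\ell$, with the following property. Within distance $\lesssim1/k$ of each point of the lateral boundary there is a box
\[
\big\{|(x-x_i,\theta-\theta_i)|<\rho/k_i,\ |n_\pm-\eta_\pm|<\rho/k_i\big\},\qquad k_i=k(x_i),
\]
into which the solutions composing $U$ continue as solutions, and in which
\begin{equation}\label{E:window}
|\partial_yU|\gtrsim kN_i,\qquad|\nabla^2U|\lesssim k^2N_i,\qquad\text{for some }N_i\gtrsim e^{-\varphi_\pm}.
\end{equation}
To see this, keep the boxes at distance at least $2/\kappa$ from $x=\ell$ and $x=2\ell$, and inside $\{W\ge10/\kappa\}$. The nearby part of $\partial\Sigma$ is then analytic. So $w$ continues across it, with bounds at scale $1/\kappa$ in terms of its local maximum $w_i$ \cite{MN}.

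On the wall $+$ for $x\ge2.9\,\ell$, and on the wall $-$ for $x\ge\ell/9$, only $U_\pm$ matters, by (N1) and (N2). There $c_0+c_1=1$. The normal derivative of $c_0\psi_0+c_1\psi_1$ is not identically zero, since $\psi_0$ is periodic, $\psi_1$ is antiperiodic, and neither has zero Cauchy data. Compactness of the set of parameters gives \eqref{E:window} with $N_i=e^{-\varphi_\pm(x_i)}$.

On the remaining part of the walls, $\sigma=c_1=0$. Choose $\cos\kappa\theta_i=1$. The inward derivatives of $U_c$ and $U_\pm$ then have the same sign. By the boundary Harnack inequality and Hopf's lemma, that of $w$ is $\gtrsim\kappa w_i$. This gives \eqref{E:window} with $N_i=w_i+c_0e^{-\varphi_\pm(x_i)}$, provided that $w_i\ge e^{-\varphi_\pm}$ wherever $c_0<1$. The latter holds by Lemma \ref{L:2}(c), since $\kappa^{2/3}+\kappa\ell^3=o(\kappa\ell^2)$. The claim is proved.

Select a periodic family of these boxes, separated by distances at least $1/k$, such that every point of the lateral boundary is still within distance $\lesssim1/k$ of one of them. Let $\xi\colon\R^2\to[0,1]$ be smooth, compactly supported in the unit disc, and equal to $1$ on the disc of radius $\frac12$. Set $\xi_i=\xi(k_i(x-x_i,\theta-\theta_i)/\rho)$. In each selected box, move the wall outwards to
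\[
n_\pm=\eta_\pm-\rho\,\xi_i/k_i,
\]
and call the enlarged domain $D^+$. Let $\mathcal G$ be the union of the parts of the boxes where $\xi_i=1$ and $n_\pm<\eta_\pm-\rho/(2k_i)$. Thus $\mathcal G\subset D^+\setminus\overline D$. At scale $1/k$, the lateral boundary of $D^+$ is uniformly $C^2$.

With $F_c=\chi_{\{x\ge3\ell\}}PU_c$, it follows from \eqref{E:errors}, (N1) and (N2) that in $D^+$
\begin{equation}\label{E:PU}
PU=\zeta\Big(F_c+\sum_{\pm}\big(F^0_\pm+F^1_\pm+F^2_\pm\big)\Big)+F_*,
\end{equation}
where $F_*$ is supported in the layers, and
\begin{equation}\label{E:PUlayer}
|PU|+|F_*|\lesssim k\ell^{-5}e^{-\varphi_\pm}\quad\text{in }S_\pm\cap D^+.
\end{equation}

\subsection{A Carleman inequality in a thin wedge}

Let $\mathcal R=\{0<x<6\sqrt\ell,\ kn_\pm>-J\}$, which contains $D^+$. Let $n$ be $n_+$ or $n_-$, let $f$ be one of $\varphi_\pm$, $\varphi_\pm+\e aW$, and let $b$ be $-2\e$ or $\e/2$. We consider three choices of a function $m(x)$, each with its own admissible angular modes $e^{ij\theta}$:
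\begin{enumerate}
\item[(i)] $m=k$, and all $j$;
\item[(ii)] $m=a+\kappa\sqrt{\bx}$, and $j=\pm\kappa$;
\item[(iii)] $m=a$, and $|j|\le0.9\,\mu$.
\end{enumerate}
To the data $(n,f,m,b)$ we associate the weights
\begin{gather*}
\Phi=-f-\tfrac32\log k+G(mn)+\frac{Amn^2}{\bx},\qquad G(z)=bz+\tfrac{|b|}{10}\sqrt{B^2+z^2},\\
\Lambda=m^2(1+m|n|)^{-3/2}e^\Phi.
\end{gather*}
In $\mathcal R$ we have $|n|\le4\alpha\bx$. So, for small $\alpha$,
\begin{equation}\label{E:slope}
\big|\Phi+f+\tfrac32\log k-bmn\big|\le\tfrac15|b|\,m|n|+B.
\end{equation}

\begin{lemma}\label{L:3}
If $u\in H^2$ has compact support in $\mathcal R$ and only admissible modes, then
\begin{equation}\label{E:Carl}
\|\Lambda u\|\lesssim\|e^\Phi Pu\|.
\end{equation}
If $F$ has only admissible modes and $F/\Lambda\in L^2(\mathcal R)$, then $PZ=F$ has a solution in $\mathcal R$ with $\|e^{-\Phi}Z\|\lesssim\|F/\Lambda\|$.
\end{lemma}

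\begin{proof}
The second statement follows from the first by the Hahn--Banach theorem. By \eqref{E:modes}, it suffices to prove \eqref{E:Carl} for real $u(x,y)$ and the operator $\triangle+V$, where $V=V_j$. For the rest of the proof, norms and derivatives refer to the $(x,y)$-plane. In all cases
\begin{equation}\label{E:V}
|\nabla V|\le C(m^2+|V|)/\bx.
\end{equation}
In cases (i) and (ii) we have $V\le Cm^2$, while in case (iii) $V\ge\mu^2/10$.

For $1\le i\le4$,
\[
|\partial_x^in|\le C\alpha\bx^{1-i},\qquad|m^{(i)}|\le Cm\bx^{-i},\qquad|f^{(i)}|\le Ca\bx^{1-i}.
\]
Also $|f'-a|\le C\alpha a$, $a\le m$, and $m\bx\ge\kappa\ell^2\to\infty$. If $A\alpha\le1$, the Hessian of $\Phi$ therefore differs from
\[
G''(mn)\,\nabla(mn)\otimes\nabla(mn)+\frac{2Am}{\bx}\,\nabla n\otimes\nabla n
\]
by at most $Cm/\bx$. Both $\nabla n$ and $m^{-1}\nabla(mn)$ are within $C\alpha$ of $(0,\pm1)$. Put $H=m^2G''(mn)+Am/\bx$. Then, for $X\in\R^2$,
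\begin{equation}\label{E:Hess}
\Phi''(X,X)\ge H\big(\tfrac12X_y^2-CA^{-1}|X|^2\big).
\end{equation}
Using $|G^{(2+i)}|\le CB^{-i}G''$ for $i=1,2$, we also find
\begin{gather*}
cm\le|\Phi_y|\le|\nabla\Phi|\le Cm,\qquad H+|\triangle\Phi|\le Cm^2,\\
|\triangle H|\le CHm^2,\qquad|\triangle^2\Phi|\le CB^{-2}Hm^2.
\end{gather*}

Let $v=e^\Phi u$. Then $e^\Phi(\triangle+V)u=\mathcal Sv+\mathcal Av$, where $\mathcal S=\triangle+|\nabla\Phi|^2+V$ and $\mathcal A=-2\nabla\Phi\cdot\nabla-\triangle\Phi$. Integration by parts gives
\[
2(\mathcal Sv,\mathcal Av)=\int4\Phi''(\nabla v,\nabla v)+\big(4\Phi''(\nabla\Phi,\nabla\Phi)+2\nabla\Phi\cdot\nabla V-\triangle^2\Phi\big)v^2.
\]
Write $I=\|\mathcal Sv\|^2+\|\mathcal Av\|^2+\int H(v_y^2+m^2v^2)$. By \eqref{E:V}, \eqref{E:Hess} and $m/\bx\le H/A$,
\begin{equation}\label{E:almost}
\|\mathcal Sv+\mathcal Av\|^2\ge cI-C(A^{-1}+B^{-2})\int H\big(|\nabla v|^2+(m^2+|V|)v^2\big).
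\end{equation}
We show that the last integral is at most $CI$. Multiplying $\mathcal Sv$ by $Hv$ gives
\begin{equation}\label{E:mult}
\Big|\int H\big(|\nabla v|^2-Vv^2\big)\Big|\le CI.
\end{equation}
In cases (i) and (ii) this is enough, because $V\le Cm^2$. In case (iii), $|\Phi_x|\ge m/2$, so
\[
|v_x|\le C\big(m^{-1}|\mathcal Av|+|v_y|+m|v|\big).
\]
Hence $\int H|\nabla v|^2\le CI$, and \eqref{E:mult} then bounds $\int HVv^2$.

Now fix $A$ and $B$ so large that the last term of \eqref{E:almost} is absorbed. Since $H\gtrsim m^2(1+m|n|)^{-3}$, we obtain \eqref{E:Carl}.
\end{proof}

\subsection{The correction}

\begin{lemma}\label{L:4}
There is a real function $Z$ on $D^+\cap\{x<5\sqrt\ell\}$, locally $H^2$ up to the lateral boundary and zero on it, such that $PZ=PU$ outside $\mathcal G$ and
\begin{equation}\label{E:Z}
\sum_\pm\big\|k^{3/2}e^{\varphi_\pm}Z\chi_{S_\pm}\big\|+\big\|e^{\varphi/2}Z\big\|\lesssim\ell^{40}.
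\end{equation}
\end{lemma}

\begin{proof}
We assign weights to the terms of \eqref{E:PU} as follows.
\[
\begin{array}{l|l|c}
\text{term}&(n,f,m,b)&\text{case}\\ \hline
\zeta F^0_\pm&(n_\pm,\ \varphi_\mp+\e aW,\ a,\ \e/2)&\text{(iii)}\\
\zeta F^1_\pm\text{ where }q\le1.8\,\mu&(n_\pm,\ \varphi_\pm,\ a,\ -2\e)&\text{(iii)}\\
\zeta F_c&(n_+,\ \varphi_+,\ a+\kappa\sqrt{\bx},\ -2\e)&\text{(ii)}\\
\zeta F^1_\pm\text{ where }q>1.8\,\mu,\ \ \zeta F^2_\pm,\ \ F_*\text{ in }S_\pm&(n_\pm,\ \varphi_\pm,\ k,\ -2\e)&\text{(i)}
\end{array}
\]
Each term $F$ has only admissible modes, and we claim that
\begin{equation}\label{E:small}
\|F/\Lambda\|\lesssim\ell^{40}.
\end{equation}
In the first row, $f=\varphi_\pm$ on the support of $F$, because the wall is passive there. In the last row, $q>1.8\,\mu$ implies $a\ge k/2$. Thus, outside the third row, \eqref{E:errors}, \eqref{E:PUlayer} and \eqref{E:slope} give
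\[
|F|/\Lambda\lesssim\ell^{-5}k^{5/2}m^{-2}(1+m|n|)^{7/2}e^{-\e m|n|/10}.
\]
One period in $\theta$ has length $2\pi/Q$. So $\|F/\Lambda\|^2\lesssim Q^{-1}\ell^{-10}\sup(k/m)^5\lesssim\ell^{85}$. In the third row, $-\Phi\le C\alpha\kappa\ell^{3/2}$ on the support of $F_c$. If $\alpha$ is small, Lemma \ref{L:2}(b) makes $F_c/\Lambda$ negligible. This proves \eqref{E:small}.

Every weight in the table satisfies
\begin{equation}\label{E:compare}
e^\Phi\lesssim k^{-3/2}e^{-\varphi_\pm}\ \text{ in }S_\pm\text{, for both signs},\qquad e^\Phi\lesssim e^{-\varphi/2}\ \text{ in }\mathcal R.
\end{equation}
This follows from \eqref{E:slope} and $|\varphi_+-\varphi_-|\le\e aW$. Indeed, on crossing the wedge from its own wall, the exponent in the first row gains at most $0.6\,\e aW$, while the other exponents lose at least $1.6\,\e aW$, up to bounded terms.

Let $E$ be the sum of the two functions $e^\Phi$ in the last row, and $\Lambda_*$ the sum of the two functions $\Lambda$. Within distance $\lesssim1/k$ of the wall $\pm$, both $E$ and $k^{-2}\Lambda_*$ are comparable to $k^{-3/2}e^{-\varphi_\pm}$.

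Solve the equations corresponding to the first three rows by Lemma \ref{L:3}, and let $Z_1$ be the sum of the solutions. Put $F'=PU-P(\zeta Z_1)$. It consists of the terms in the last row, together with $(1-\zeta)PZ_1-[P,\zeta]Z_1$. The latter is supported in the layers. By \eqref{E:errors}, \eqref{E:small}, \eqref{E:compare} and the interior gradient estimate at scale $1/k$, we get $\|F'/\Lambda_*\|\lesssim\ell^{40}$ on $D^+\cap\{x<5\sqrt\ell\}$.

It remains to solve $PZ_2=F'$ outside $\mathcal G$ with zero boundary values. Let $v\in H^2\cap H^1_0(D^+)$ vanish for $x\ge5\sqrt\ell$. We claim that
\begin{equation}\label{E:dual}
\|\Lambda_*v\|\lesssim\|EPv\|+\|k^2Ev\chi_{\mathcal G}\|.
\end{equation}
Applying \eqref{E:Carl} to $\zeta v$, with both weights of the last row, gives
\begin{equation}\label{E:step}
\|\Lambda_*v\|\lesssim\|EPv\|+\big\|E\,(k|\nabla v|+k^2|v|)\chi_{S_+\cup S_-}\big\|.
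\end{equation}
For a point $z$ of $D^+$ in a layer, let $\mathcal B_R$ be the part of $D^+$ within distance $R/k$ of $z$. There is an $R$, independent of $\ell$ and $\delta$, such that for every $\delta>0$
\begin{multline}\label{E:local}
\|v\|_{L^2(\mathcal B_1)}+k^{-1}\|\nabla v\|_{L^2(\mathcal B_1)}\\
\le\delta\|v\|_{L^2(\mathcal B_R)}+N_\delta\big(k^{-2}\|Pv\|_{L^2(\mathcal B_R)}+\|v\|_{L^2(\mathcal B_R\cap\mathcal G)}\big),
\end{multline}
with $N_\delta$ independent of $\ell$ and $z$.

To verify it, rescale so that $k=1$. The geometry is then uniformly $C^2$, and the zero order coefficient of $P$ lies in $[0,1]$. By Caccioppoli's inequality it suffices to bound $\|v\|_{L^2(\mathcal B_2)}$. By Poincar\'e's and Caccioppoli's inequalities, the part of $\mathcal B_2$ within distance $\delta'$ of the boundary contributes $\lesssim\delta'(\|v\|_{L^2(\mathcal B_4)}+\|Pv\|_{L^2(\mathcal B_4)})$. The other points are joined to a ball in $\mathcal G$ by chains of balls inside $\mathcal B_R$, whose number and radii are controlled in terms of $\delta'$. The three-ball inequality with a right-hand side \cite{ARRV}, followed by Young's inequality, gives \eqref{E:local}.

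Multiply \eqref{E:local} by $k^2E(z)$, square, and add over a covering of the layers with bounded overlap. For small $\delta$, the first term on the right is absorbed by the left side of \eqref{E:step}. This proves \eqref{E:dual}.

By \eqref{E:dual} and the Hahn--Banach theorem, there are $Z_2$ and $F''\in L^2(\mathcal G)$, with $\|Z_2/E\|\lesssim\ell^{40}$, such that
\[
\int F'v=\int Z_2\,Pv+\int_{\mathcal G}F''v
\]
for all $v$ as above. The boundary is $C^2$. Hence $Z_2$ is locally $H^2$ up to the lateral boundary, vanishes there, and solves $PZ_2=F'$ outside $\mathcal G$. Let $Z$ be the real part of $\zeta Z_1+Z_2$. Then \eqref{E:Z} follows from \eqref{E:compare}.
\end{proof}

\subsection{End of the proof}

\begin{proof}[Proof of Theorem \ref{T:3}]
Set $\widetilde U=U-Z$. It solves $P\widetilde U=0$ in $D^+\setminus\mathcal G$ for $x<5\sqrt\ell$, and it vanishes on the lateral boundary of $D$ outside the windows.

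Consider a window with $x_i\le4.5\sqrt\ell$, and in it the region
\[
-\min\{\xi_i,\tfrac14\}\,\rho/k_i\le n_\pm-\eta_\pm\le\rho/k_i.
\]
This region lies in $\overline{D^+}$, at distance $\gtrsim1/k$ from $\mathcal G$. By \eqref{E:PUlayer}, \eqref{E:Z} and the $W^{2,4}$ estimates at scale $1/k$, the function $Z$ is $C^1$ there and
\[
|Z|+k^{-1}|\nabla Z|\lesssim\ell^{40}e^{-\varphi_\pm}.
\]
By \eqref{E:window}, $\widetilde U$ is then strictly monotone in $n_\pm$ in the region; say it is increasing. It is positive at the upper end. It is nonpositive at the lower end, where either $Z=0$ and $U\le0$, or $U\lesssim-N_i$.

So the zero set of $\widetilde U$ in the region is a $C^1$ graph $n_\pm=\tilde\eta_\pm$. We have $\tilde\eta_\pm=\eta_\pm$ where $\xi_i=0$, and $|\tilde\eta_\pm-\eta_\pm|\lesssim\ell^{40}/k$. The new and old graphs have normals parallel to $\nabla\widetilde U$ and $\nabla U$. By \eqref{E:window}, their directions differ by $\lesssim\ell^{40}$.

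Replace the walls of $D$ by these graphs, and let $\mathcal C_\ell$ be the part of the resulting domain in $\{x<4\sqrt\ell\}$. Then $P\widetilde U=0$ in $\mathcal C_\ell$, and $\widetilde U$ vanishes on its whole lateral boundary.

Let $\chi_2(x)$ fall from $1$ to $0$ on $[\sqrt\ell,2\sqrt\ell]$. For $x\ge\sqrt\ell/2$ we have $|U|\lesssim e^{-\varphi/2}$, and the choice of $K$ gives $\varphi\gtrsim\kappa^{p+2}\ell^2$. By \eqref{E:Z} and Caccioppoli's inequality,
\[
\|P(\chi_2\widetilde U)\|_{L^2(\mathcal C_\ell)}\le e^{-2\kappa^{p+1}}.
\]
On the other hand, $\|\chi_2\widetilde U\|_{L^2(\mathcal C_\ell)}\gtrsim1/\kappa$. This is seen near the maximum of $w$, where the $L^2$ norm of $\widetilde U-U_c$ is negligible. After normalization we obtain $u_\ell\in H^1_0(\mathcal C_\ell)$, zero for $x\ge2\sqrt\ell$, with
\begin{equation}\label{E:quasi}
\|u_\ell\|_{L^2(\mathcal C_\ell)}=1,\qquad\|\triangle u_\ell+\mu^2u_\ell\|_{L^2(\mathcal C_\ell)}\le e^{-\kappa^{p+1}}.
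\end{equation}

We check that the crevices are uniformly Lipschitz. The helical vector field
\[
\mathbf e=\partial_x+M\partial_\theta+2\alpha\,\partial_y
\]
annihilates $\theta-Mx$. Hence $|\mathbf e\,\eta_\pm|\lesssim1/(k\ell)$, whereas $\mathbf e\,n_\pm\ge\alpha$ and $|\nabla(n_\pm-\eta_\pm)|\lesssim1$. On the rounded edge, the inner normal is a nonnegative combination of $\nabla n_+$ and $\nabla n_-$. The windows change the normals by $o(1)$. Thus there is $c_*>0$, independent of $\ell$, such that the outer unit normal satisfies
\begin{equation}\label{E:trans}
\mathbf e\cdot\nu\le-c_*\quad\text{on the lateral boundary of }\mathcal C_\ell.
\end{equation}

Choose $r_i$ strictly decreasing to $1$, with $r_1-1$ much smaller than $c_*$, and then $\ell_i\to0$ very fast. Translate $\mathcal C_{\ell_i}$ by $-3\sqrt{\ell_i}$ along the $x$-axis and dilate it by the factor $r_i$. Call the result $\mathcal C^i$. These sets are pairwise disjoint, they avoid the circle $\Gamma=\{r=1,\ x=0\}$, and they converge to it. They satisfy \eqref{E:trans} with $c_*/2$ and the same field $\mathbf e$. Define
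\[
\Omega=\{r<2,\ 0<x<1\}\cup\bigcup_i\mathcal C^i.
\]
This is a bounded connected open set, and $\Gamma\subset\partial\Omega$.

Consider a segment which starts at a point of $\Omega$ with $\frac12<r<\frac32$ and $x<\frac12$. Suppose that its length, and its angle with $\mathbf e$, are small in terms of $c_*$. Along it $x$ increases, and by \eqref{E:trans} it cannot leave any $\mathcal C^i$ through the lateral boundary. So it stays in $\Omega$. This uniform cone property shows that, near each of its boundary points in that region, $\Omega$ is the set above a Lipschitz graph in the direction $\mathbf e$. Elsewhere $\Omega$ coincides locally with the cylinder. Hence $\Omega$ is a Lipschitz domain.

Finally, transfer $u_{\ell_i}$ to $\mathcal C^i$, normalize it, and extend it by zero. The resulting function $u_i$ is supported in $\{x<0\}$, where $\Omega$ is the disjoint union of the crevices. So $u_i\in H^1_0(\Omega)$. Let $\mu_i=\mu/r_i$, with $\mu$ the frequency associated to $\ell_i$. Since $\mu/\kappa\to1$, \eqref{E:quasi} gives $\|\triangle u_i+\mu_i^2u_i\|_{L^2(\Omega)}\le e^{-\mu_i^p}$.
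\end{proof}

\end{document}
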